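# Near-Optimal Selection from Expert Votes on Every Profile, and the Value of Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the average Footrule distance from a set of votes to an unknown true ranking is at most a known bound $t$. Jaffer, Mohanty and Wang select an alternative of expected true rank at most $3\sqrt t$, with a refinement that depends on the profile, and ask how to close the gap to their lower bounds. We give a randomized rule that is within $\varepsilon$ of the best possible guarantee on every profile and runs in time polynomial in the input size and $1/\varepsilon$. We also lower the worst-case bound to $\sqrt t+1$, where the leading constant is optimal.

We then allow $q$ adaptive queries for true ranks. For large $t$ and $q\le t/\log^5t$, the optimal worst-case expected rank is $\Theta(\sqrt{t/(q+1)})$. Finding the best alternative with probability $2/3$ takes $t/\log^2t$ queries in the worst case, up to powers of $\log\log t$.

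## 1 Introduction and related work

A panel of experts who rank competing designs is trying to discover which design is best. Their ballots are corrupted copies of a correct ranking, and a voting rule acts as a decoder. Procaccia, Shah and Zick [PSZ15] studied this view under adversarial errors, with the aim of recovering the whole ranking. Jaffer, Mohanty and Wang [JMW17] asked instead for a single good alternative.

There are $n\ge2$ alternatives, and a ranking $\pi$ places alternative $j$ at position $\pi(j)$. The Footrule distance is $d(\pi,\sigma)=\sum_j|\pi(j)-\sigma(j)|$. We are given votes $r_1,\dots,r_m$ and a bound $t$, with the promise that the true ranking $r^*$ belongs to

$$\mathcal F=\{\pi:c(\pi)\le t\},\qquad c(\pi)=\frac1m\sum_{i=1}^m d(r_i,\pi).$$

A randomized rule chooses a lottery $p$ over the alternatives. The best expected rank that any rule can guarantee on this profile is therefore

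$$V=\min_p\max_{\pi\in\mathcal F}\ p\cdot\pi,\qquad p\cdot\pi=\sum_jp_j\pi(j).$$

The rule of [JMW17] draws uniformly from a prefix of a feasible ranking, of length at least $\sqrt{2\alpha/m}$. Here $\alpha$ is $mt$ minus the total deviation of the alternatives outside the prefix from their median positions. Their main result, Theorem 2.2, bounds the expected rank by $3\sqrt{\alpha/m}\le3\sqrt t$, up to rounding. We improve it in three ways.

1. **Every profile.** We achieve $V+\varepsilon$ in time polynomial in $n$, $m$ and $1/\varepsilon$ (Theorem 2.3). The earlier rule can exceed $V$ by a factor $\Omega(\sqrt t)$ (Proposition 3.2).
2. **The worst case.** A simple rule achieves
$$\Phi(t):=\min_{k\in\mathbb Z_{\ge1}}\left(\frac{k+1}2+\frac t{2k}\right)\le\frac12+\sqrt{t+\frac14}.$$
This is exactly optimal for every even integer $t\ge12$ and $n\ge t$ (Theorems 2.1 and 3.1).
3. **Queries.** The abstract of [JMW17] proposes queries that reveal an alternative's true rank, but the paper proves no bounds for them. Let $U(t,q)$ be the optimal guarantee with at most $q$ adaptive queries, in the worst case over $n$, $m$ and the profile. There are constants $c_0,C_0>0$ such that, for large $t$,
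$$\begin{aligned}
U(t,q)&=\Theta\big(\sqrt{t/(q+1)}\big)&&\text{if }q\le t/\log^5t,\\
U(t,q)&\ge3/2&&\text{if }q\le c_0t/(\log^2t\,\log\log t),\\
U(t,q)&=1+O(1/\log t)&&\text{if }q\ge C_0t(\log\log t)^9/\log^2t
\end{aligned}$$
(Theorem 2.1, Corollary 2.7 and Theorem 3.4).

In related work, Benade, Kahng and Procaccia [BKP17] average the error over $\mathcal F$, whereas we take its maximum. Disser and Kratsch [DK17] study comparison-based search in nearly sorted arrays.

Theorem 2.3 combines two known tools: the determinant method for exact matching [Lov79, MVV87] and the solution of games by multiplicative weights [FS99, AHK12]. Drawing from a prefix comes from [JMW17], and our query algorithm uses importance-weighted updates as in [ACFS02].

## 2 Algorithms and Upper Bounds

### 2.1 Background and Motivation

Between any two rankings, upward and downward displacements have equal totals. Only half of the noise can therefore push a voter's favorites down. This suggests drawing from a prefix of an actual vote.

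**Algorithm 1.** The parameters are integers $k\ge q\ge1$.

1. Choose a uniformly random voter and a uniformly random $q$-subset of that voter's top $k$ alternatives. Replace $k$ or $q$ by $n$ if it exceeds $n$.
2. Query the subset and return its best member. When $q=1$, no query is needed.

**Theorem 2.1.** *Algorithm 1 has expected rank at most $\frac{k+1}{q+1}+\frac t{2k}$. Consequently $V\le\Phi(t)\le\frac12+\sqrt{t+1/4}$ on every profile, and $U(t,q)\le2+\sqrt{2t/(q+1)}$ for all $q\ge0$.*

*Proof.* If $k>n$, the expected rank is $\max\{1,\frac{n+1}{q+1}\}$, so assume $k\le n$. Fix voter $i$, and write the true ranks of that voter's top $k$ alternatives, in increasing order, as $l+e_l$ for $l=1,\dots,k$. The $e_l$ are nondecreasing, and

$$\sum_le_l=\sum_{j:\,r_i(j)\le k}\big(r^*(j)-r_i(j)\big)\le\tfrac12d(r_i,r^*).$$

The least index $L$ in a random $q$-subset has mean $\frac{k+1}{q+1}$, and $\Pr[L=l]$ is nonincreasing in $l$. Chebyshev's sum inequality gives $\mathbf E[e_L]\le d(r_i,r^*)/(2k)$. Averaging over voters proves the first claim.

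Taking $q=1$ gives $V\le\Phi(t)$. The minimum in $\Phi(t)$ is attained when $k(k-1)\le t\le k(k+1)$, and then

$$\big(\Phi(t)-\tfrac12\big)^2=t+\frac{(k^2-t)^2}{4k^2}\in\big[t,\,t+\tfrac14\big].$$

This also gives the bound on $U(t,0)$. For $q\ge1$, take $k=q+\lceil\sqrt{t(q+1)/2}\rceil$. □

### 2.2 A rule for every profile and its analysis

To approach $V$, we must find the feasible ranking that is worst for a given lottery. This is an assignment problem with a budget, and the budget is a polynomially bounded integer.

**Lemma 2.2.** *Given integers $0\le a_j\le A$, we can find a ranking maximizing $a\cdot\pi$ over $\mathcal F$, with probability at least $1-\delta$, in time polynomial in $n,m,A$ and $\log(1/\delta)$.*

*Proof.* Let $C_{jk}=\sum_i|k-r_i(j)|$, and consider

$$\det\big[z_{jk}\,x^{C_{jk}}y^{a_jk}\big]_{j,k}=\sum_\pi\operatorname{sgn}(\pi)\,x^{mc(\pi)}y^{a\cdot\pi}\prod_jz_{j\pi(j)}.$$

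Distinct rankings give distinct monomials in $z$. So the optimum is the largest $v$ such that some $x^uy^v$ with $u\le mt$ has a nonzero coefficient.

Substitute independent uniform values from $\{1,\dots,\lceil2n^3/\delta\rceil\}$ for the $z_{jk}$. By the Schwartz–Zippel lemma, a given nonzero coefficient vanishes with probability at most $\delta/(2n^2)$. The degrees in $x$ and $y$ are at most $mn^2$ and $An^2$, so interpolation computes all coefficients in polynomial time.

To obtain a ranking, go through the matrix entries, permanently setting an entry to zero whenever this preserves the optimum. One optimal permutation remains. There are $n^2+1$ tests in all, each with fresh randomness. □

**Algorithm 2.** For rational $\varepsilon\in(0,1)$, let $\eta=\varepsilon/(6n)$, $K=\lceil\eta^{-2}\ln n\rceil$ and $A=\lceil3n^2/\varepsilon\rceil$. Give each alternative weight $1$. For $s=1,\dots,K$:

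1. Let $p^s$ be the lottery proportional to the weights.
2. Apply Lemma 2.2 with $a_j=\lfloor Ap^s_j\rfloor$ and $\delta=\varepsilon/(3nK)$ to obtain $\pi_s$. If no ranking is returned, use an arbitrary one.
3. Multiply the weight of each $j$ by $1-\eta\pi_s(j)/n$.

Draw the output from $\bar p=\frac1K\sum_sp^s$.

**Theorem 2.3.** *On every profile and for every $r^*\in\mathcal F$, Algorithm 2 returns an alternative of expected true rank at most $V+\varepsilon$. Its running time is polynomial in $n$, $m$ and $1/\varepsilon$.*

*Proof.* Suppose that all calls to Lemma 2.2 succeed, and let $\bar\pi=\frac1K\sum_s\pi_s$. Rounding lowers the value of any ranking by at most $n^2/A\le\varepsilon/3$. Hence

$$\max_{\pi\in\mathcal F}\bar p\cdot\pi\le\frac1K\sum_sp^s\cdot\pi_s+\frac\varepsilon3.$$

For losses in $[0,1]$ and $\eta\le1/2$, the average loss of multiplicative weights exceeds that of the best fixed choice by at most $\eta+\frac{\ln n}{\eta K}$ [AHK12, Theorem 2.1]. Applied to the losses $\pi_s(j)/n$, this bounds the right side by $\min_j\bar\pi(j)+2\varepsilon/3$.

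Every lottery $p$ satisfies $\min_j\bar\pi(j)\le p\cdot\bar\pi\le\max_{\pi\in\mathcal F}p\cdot\pi$, so $\min_j\bar\pi(j)\le V$. Finally, some call fails with probability at most $\varepsilon/(3n)$, which adds at most $\varepsilon/3$ to the expected rank. □

The rankings $\pi_s$ of a successful run also certify the lower bound $\min_j\bar\pi(j)$ for the given profile, and this bound is within $\varepsilon$ of $V$.

### 2.3 Finding the best alternative with queries

Theorem 2.1 needs order $t$ queries to guarantee constant rank. We now show that far fewer suffice to reach rank one.

Compute a ranking $\sigma$ minimizing $c$, which is an assignment problem [DKNS01]. The triangle inequality gives $d(\sigma,r^*)\le T:=\lceil2t\rceil$. Rename the alternatives so that $\sigma$ is the identity, and write $\pi$ for $r^*$, extended to $\mathbb Z$ by fixed points. We say that $j$ *jumps* to $\pi(j)$, with length $\ell_j=|\pi(j)-j|$. Thus $\sum_j\ell_j\le T$, and we seek $x^*=\pi^{-1}(1)\in[1,T]$.

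The jump from $x^*$ to $1$ must be balanced by a net flow of other jumps. We will detect this flow by combining evidence from logarithmically many scales.

Throughout, $T$ is sufficiently large, and

$$h=\lceil\ln T\rceil,\qquad G=3\ln h,\qquad R=T^{1/4}.$$

Choose $u$ uniformly among the powers of two in $[T^{0.6},T^{0.9}]$. Partition $\mathbb Z$ into *blocks* of $B=uh^2$ consecutive points, with a uniformly random offset. The first and last $u$ points of a block form its *margins*. The next two lemmas hold for every outcome of these choices.

Say that $j$ *covers* $y$ if $h^2(|y-\pi(j)|+1)\le\ell_j$. Then $j$ covers at most $2\ell_j/h^2$ points. A set $W$ is *closed* if it contains every point that covers a point of $W$. It is *suitable* for a block $I$ if it is closed, avoids all margins, and satisfies

$$|W|\le h^3,\qquad|W\cap I|>|\pi(W)\cap I|.$$

For integers $d$, put $\langle d\rangle=\max\{1,|d|\}$, and define

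$$f(d)=\ln\frac{\sqrt{d^2+R^2}}{\langle d\rangle},\qquad g_j(y)=f(\pi(j)-y)-f(j-y).$$

We have $0\le f(d)\le\min\{\ln(1+R/\langle d\rangle),\,R^2/\langle d\rangle^2\}$, and hence $\sum_df(d)=O(R)$. Also,

$$-\ln\Big(1+\frac{\ell_j}{\langle j-y\rangle}\Big)\le g_j(y)\le\ln\Big(1+\frac{\ell_j}{\langle\pi(j)-y\rangle}\Big).\tag{1}$$

Indeed, $f(d')-f(d)\le\ln(\langle d\rangle/\langle d'\rangle)$ when $|d'|\le|d|$. When $|d'|>|d|$, the difference is at most $0$ if $d\ne0$, and at most $\ln2$ if $d=0$. Let $\bar g_j(y)$ be $g_j(y)$ clipped to $[-G,G]$.

**Lemma 2.4.** *If $W$ is suitable for $I$, then some $y\in W\cap I$ satisfies $\sum_{j\in I\setminus W}\bar g_j(y)\ge h/5$.*

*Proof.* Let $P=(W\setminus\pi(W))\cap I$ and $Q=(\pi(W)\setminus W)\cap I$. Since $|P|>|Q|$, there is a partial fraction expansion

$$F(z):=\frac{\prod_{b\in Q}(z-b)}{\prod_{a\in P}(z-a)}=\sum_{a\in P}\frac{\gamma_a}{z-a}.$$

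Choose $y\in P$ maximizing $|\gamma_y|$. Then $|F(y+\mathrm iR)|\le h^3|\gamma_y|/R$. The product formula for the residue $\gamma_y$ gives

$$\sum_{a\in P}f(a-y)-\sum_{b\in Q}f(b-y)=\ln\frac{|\gamma_y|}{|F(y+\mathrm iR)|}\ge\ln\frac R{h^3}.$$

Let $D$ consist of the points of $I$ whose preimage lies outside $I\cup W$. The block $I$ is the disjoint union of $\pi(I\setminus W)\cap I$, $\pi(W)\cap I$ and $D$. As $f\ge0$, it follows that

$$\sum_{j\in I\setminus W}g_j(y)\ge\ln\frac R{h^3}-\sum_{v\in D}f(v-y).$$

If $v=\pi(j)\in D$, then $|j-y|>u$ and $j$ does not cover $y$. These facts force $|v-y|\ge u/(2h^2)$. The last sum is therefore $O(R^2h^2/u)\le1$, and the right side is at least $h/5$.

Finally, no $j\notin W$ covers $y$, so (1) gives $g_j(y)\le\ln(1+2h^2)\le G$. Clipping can thus only increase the sum. □

**Algorithm 3 (scanning a block $I$).** Write $\ell'_j=\min\{\ell_j,hR\}$. Perform $\lceil4\log_2h\rceil$ independent runs of the following.

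1. Query each point of $I$ independently with probability $1/h$, and set $M=Bh+2h\sum_{j\text{ sampled}}\ell'_j$. If $M\ge Bh^2$, query all of $I$ and end the run.
2. Set $\eta=h/(MG^5)$. Let $w_y=1$ for $y\in I$ outside the margins, and $w_y=0$ elsewhere.
3. Repeat for $K=\lceil50G/(\eta h)\rceil$ rounds:
   - Draw and query $j\in I$ with probability $p_j$ proportional to
   $$\lambda_j=1+\max_{d\ge0}\frac1{2d+1}\sum_{|y-j|\le d}w_y.$$
   - Multiply every $w_y$ by $\exp(\eta\bar g_j(y)/p_j)$.
   - Let $Z$ be the total current weight plus the total weight retired so far. If $Z>20B$, abort the run.
   - Query every $y$ with $w_y>h$, retire its weight, and set $w_y=0$.

**Lemma 2.5.** *A scan of $I$ makes $O\big(G^7(B/h+h^{-2}\sum_{j\in I}\ell_j)\big)$ queries in expectation. For any fixed $W$ suitable for $I$, it queries a point of $W$ with probability at least $1-h^{-4}$.*

*Proof.* A run retires at most $20B/h$ points and has $K=O(MG^6/h^2)$ rounds. Since $\mathbf E[M]\le Bh+2\sum_{j\in I}\ell_j$, the query bound follows. It remains to show that one run hits $W$ with probability at least $1/2$.

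Let $S=\sum_{j\in I}\ell'_j$. The estimator $h\sum_{j\text{ sampled}}\ell'_j$ has mean $S$ and variance at most $h^2RS$. By Chebyshev's inequality, $\Pr[M<S]\le4hR/B=o(1)$. So we may condition on a value of $M$ with $S\le M<Bh^2$.

For the analysis, stop when step 3 first queries a point of $W$, and omit the update if the drawn point $j$ lies in $W$.

At the start of a round, $w_y\le h$ and $\sum_yw_y\le20B$. The Hardy–Littlewood maximal inequality says that $O(B/x)$ points have $\lambda_j>1+x$. Integrating over $1\le x\le h$ gives $\sum_{j\in I}\lambda_j=O(BG)$, and so

$$1/p_j=O(BG/\lambda_j).\tag{2}$$

In particular, $|\eta\bar g_j(y)/p_j|=O(G^{-3})\le1$. The expected increase of $Z$ in a round is thus at most

$$\eta\sum_yw_y\sum_{j\in I\setminus W}\bar g_j(y)+\eta^2\sum_{j\in I}\frac1{p_j}\sum_yw_y\bar g_j(y)^2.\tag{3}$$

*The first term.* Because $\pi$ is injective,

$$\sum_{j\in I\setminus W}g_j(y)\le\sum_{v\notin I}f(v-y)+\sum_{v\in W}f(v-y).$$

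If $w_y>0$, the first sum on the right is $O(R^2/u)\le1$. Multiplying by $w_y$ and summing over $y$ gives $O(B+h^4R)=O(B)$.

We must add the effect of clipping. By (1) and the bounds on $f$, we have $-g_j(y)\le\ln(1+\ell'_j/\langle j-y\rangle)$. Hence

$$\sum_y\big(-g_j(y)-G\big)_+\le\int_G^\infty\frac{3\ell'_j}{e^x-1}\,dx=O(\ell'_j/h^3).$$

Clipping therefore adds $O(hM/h^3)=O(B)$ to the weighted sum. So the first term of (3) is $O(\eta B)$.

*The second term.* We claim that $\sum_yw_y\bar g_j(y)^2=O(G^2\ell'_j\lambda_j)$. This is trivial if $\ell_j=0$.

If $1\le\ell_j\le hR$, the points with $|y-j|\le2\ell_j$ contribute $O(G^2\ell_j\lambda_j)$. For the other points, (1) gives $|g_j(y)|\le2\ell_j/|y-j|$, and summing over dyadic ranges of $|y-j|$ gives $O(\ell_j\lambda_j)$.

If $\ell_j>hR$, the inequality $\bar g_j(y)^2\le G\big(f(\pi(j)-y)+f(j-y)\big)$ bounds the sum by $O(GhR)$. This proves the claim. By (2), the second term of (3) is $O(\eta^2BG^3M)$.

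*Conclusion.* Summing over at most $K$ rounds, the final value of $Z$ has expectation at most $B+O(BG/h+B/G)\le2B$. The run therefore aborts with probability at most $1/10$.

Take $y$ from Lemma 2.4. The update in each round raises $\ln w_y$ by at least $\eta h/5$ in conditional expectation. Up to the moment $y$ is retired, $\ln w_y\le\ln h+1\le G$. So the expected number of rounds begun is at most $5G/(\eta h)\le K/10$, and round $K$ is reached with probability at most $1/10$. The run hits $W$ with probability at least $4/5-o(1)$. □

Scanning every block would cost too much, so we choose which blocks to scan. Call $j$ a *crosser* if $\ell_j>u$ and the points $j,\pi(j)$ lie in different blocks. Each block has equally many jumps entering and leaving it, and those of length at most $u$ start in margins. Reading the margins of a block and its neighbors therefore reveals whether more crossers leave the block than enter it.

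**Algorithm 4.**

1. Query the block $I_*$ containing $1$. Query the margins of all blocks meeting $[1,4T]$, and of their neighbors. Also query each point of $[1,4T]$ independently with probability $h^{-2}$.
2. Activate each block meeting $[1,4T]$ that has more crossers leaving than entering.
3. For every queried point $j$, query all points that it covers. If $j$ is a crosser, also activate the block containing $\pi(j)$. Scan every activated block once. Continue until nothing remains to be done.

**Theorem 2.6.** *As $t\to\infty$, Algorithm 4 queries the best alternative with probability $1-o(1)$, using $O\big(t(\log\log t)^8/\log^2t\big)$ queries in expectation.*

*Proof.* Step 1 and the covered points account for $O(T/h^2)$ queries. Given $u$, the points $j$ and $\pi(j)$ lie in different blocks with probability $\min\{1,\ell_j/B\}$. The sum of $\min\{uh^2,\ell_j\}$ over powers of two $u<\ell_j$ is $O(G\ell_j)$, and there are $\Theta(h)$ choices of $u$. Thus

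$$\mathbf E[B\cdot\#\text{crossers}]=O(TG/h).$$

Every activated block contains an endpoint of a crosser's jump. By Lemma 2.5, the scans cost $O(TG^8/h^2)$ in expectation.

For correctness, fix the blocks. Let $W_0$ be the smallest closed set containing $x^*$. Given $W_i$, proceed as follows.

- Stop if $|W_i|>h^3$, or if $W_i$ meets $I_*$ or a margin.
- Otherwise $\pi(W_i)$ meets $I_*$ while $W_i$ does not. Since $|W_i|=|\pi(W_i)|$, the set $W_i$ is suitable for some block $I_i$. Stop if more crossers leave $I_i$ than enter it.
- Otherwise let $W_{i+1}$ be the smallest closed set containing $W_i$ and all crossers entering $I_i$.

In the last case $W_{i+1}\ne W_i$. Indeed, $W_i$ avoids the margins, so all its points that jump between blocks are crossers. If it contained every crosser entering $I_i$, we would have $|W_i\cap I_i|\le|\pi(W_i)\cap I_i|$. Hence at most $h^3$ blocks $I_i$ are defined.

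Each added point $j$ lies within $2\ell_j+B$ of an earlier point. So the first $h^3+1$ points added all lie in $[1,4T]$.

Fix in advance the random choices for the scan of every block. With probability at least $1-1/h$, the scan of each $I_i$, if performed, hits $W_i$. If the last set has more than $h^3$ points, the sample in step 1 hits it with probability at least $1-e^{-h}$. On these events the algorithm queries a point of the last set, whichever stopping condition applied.

A query in $W_{i+1}$ leads, through covered points, either to a point of $W_i$ or to a crosser entering $I_i$. In the second case $I_i$ is scanned, which hits $W_i$. By backward induction the algorithm reaches $W_0$, and then $x^*$. □

**Corollary 2.7.** *For large $t$ and $q\ge C_0t(\log\log t)^9/\log^2t$, we have $U(t,q)=1+O(1/\log t)$.*

*Proof.* Cut off Algorithm 4 at four times the bound on its expected number of queries. It still succeeds with probability at least $1/2$, and success is recognizable. After $\lceil2\log_2\ln t\rceil$ independent attempts, the failure probability is at most $1/\ln^2t$. On failure, use Algorithm 1 with $\lceil t/\ln^2t\rceil$ queries, which has expected rank $O(\log t)$. □

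## 3 Lower bounds and Tightness

We begin with the bound $\Phi$.

**Theorem 3.1.** *Fix any profile and let $t_0=\min_\pi c(\pi)$. If $\Delta$ is an even integer with $12\le\Delta\le\min\{n,\,t-t_0\}$, then $V\ge\Phi(\Delta)$. In particular, for even $t\ge12$ and $n\ge t$, a unanimous profile has $V=\Phi(t)$.*

*Proof.* Rename the alternatives so that the identity minimizes $c$. Put $s=\Delta/2$, and choose $k\ge4$ with $k(k-1)\le\Delta\le k(k+1)$. Then $s\ge k$, and $\phi=\Phi(\Delta)$ satisfies

$$k\le\phi\le k+1,\qquad\sum_{j\le k}(\phi-j)=s.$$

Choose $j\le k$ with probability $(\phi-j)/s$, and let the true ranking exchange $j$ and $j+s$. It is feasible by the triangle inequality.

Each $j\le k$ has expected rank $\phi$. Its partner $j+s$ has expected rank $2j+s-\phi$. This is at least $\phi$, because $s+2\ge2\phi$ is equivalent to $s\ge k(k-1)/(k-2)$, which holds for $k\ge4$. All other alternatives have rank at least $k+1\ge\phi$. So every lottery has expected rank at least $\phi$ against one of these rankings. □

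The median estimate used in [JMW17] can fail to recognize a very easy profile.

**Proposition 3.2.** *For arbitrarily large $t$, there is a three-voter profile with $V=1$ on which the rule of [JMW17] has expected rank at least $\sqrt{t/8}$.*

*Proof.* All voters put alternative $1$ first, followed by $g$ consecutive triples. They order each triple as $abc$, $bca$ and $cab$, respectively. Let $t=8g/3$, so that each vote is feasible.

An alternative in a triple contributes $2$ to $mc(\pi)$ if it is placed in the middle position of its own triple, and at least $3$ otherwise. The triples thus use the entire budget of $8g$. Every feasible ranking must put alternative $1$ first, so $V=1$.

The deviations from the medians total only $6g$, so $\alpha\ge2g$. The rule draws uniformly from at least $\sqrt{4g/3}=\sqrt{t/2}$ alternatives, whose average rank is at least half that number. □

Adaptive queries need a different construction. If the best alternative is hidden by a single exchange, querying its partner reveals where it is. We will disguise its location at every scale.

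Fix integers $H\ge3$ and $g\ge1$, and put $k=\lceil10H\ln H\rceil$, so that $H(1+\ln k)\le k/2$. Let the only vote be the identity on $n=gk2^H$ alternatives. Split $[n]$ into consecutive intervals of length $k$. These are the leaves, in order, of $g$ complete binary trees of height $H$. Draw the true ranking as follows.

1. Every point of a leaf is a *survivor* of that leaf. The *contenders* at an internal node are the $2k$ survivors of its children. A uniformly random $k$ of them survive the node.
2. The other $k$ contenders receive, in uniformly random order, the first $k$ positions of the node's right child as provisional ranks.
3. The survivors of the roots are the *winners*. They receive ranks $1,\dots,gk$ in uniformly random order. Everyone else follows in order of provisional rank.

The provisional ranks are distinct, and the displacements to them total at most $kn$ per level. Step 3 shifts each provisional rank by at most $gk$, and moves each winner by at most $n$. The true ranking is thus always within distance

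$$(H+2g)kn\tag{4}$$

of the vote.

**Lemma 3.3.** *If an adaptive algorithm makes at most $s$ queries, the number $N$ of winners it queries satisfies $\mathbf E[N]\le4s2^{-H}$.*

*Proof.* We may assume that a query reveals only the node where the point was eliminated, or that it won. The rest of the answer is a uniform unused rank from a known set, which the algorithm can simulate. We may then assume that the algorithm is deterministic and never repeats a query.

For an internal node $v$, let $a_v$ and $b_v$ count its unqueried survivors and contenders. The answers so far determine both numbers. Put $\rho_v=a_v/b_v$, with $0/0=0$. Initially $\rho_v=1/2$.

All systems of survivors are equally likely. So, given the history, the unqueried points follow the same process, with node $v$ keeping $a_v$ of $b_v$ contenders. In particular, an unqueried point $y$ wins with probability $\prod_{v\ni y}\rho_v$, the product being over its $H$ internal ancestors.

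Let $\Lambda_y$ be the value of $\prod_{v\ni y}2\rho_v$ just before $y$ is queried, or at termination if it never is. Then $\mathbf E[\Lambda_y]=1$. The function $\psi(x)=x\ln x-x+1$ is nonnegative and satisfies $x\le2+\psi(x)$. Therefore

$$2^H\mathbf E[N]=\mathbf E\sum_{y\text{ queried}}\Lambda_y\le2s+\sum_y\mathbf E[\Lambda_y\ln\Lambda_y]=2s+2^H\,\mathbf E\sum_{y\text{ winner}}\ln\Lambda_y.\tag{5}$$

Write the last sum as $\sum_vD_v$ by collecting the terms $\ln2\rho_v$. Each query contributes to $D_v$ the change in $\ln\rho_v$, multiplied by the number of winners below $v$ that remain unqueried afterwards. The contribution is zero if none remain.

Only a query of a contender at $v$ can contribute. Condition on the history and on this event. Write $a=a_v$ and $b=b_v$, and let $\Pi$ be the product of the $\rho$'s strictly above $v$. If $a\ge1$ and $b\ge2$, the expected contribution is

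$$\Pi\left[\frac ab(a-1)\ln\frac{(a-1)b}{a(b-1)}+\frac{b-a}b\,a\ln\frac b{b-1}\right]\le\Pi\,\frac{b-a}{b(b-1)}\le\frac\Pi b,$$

using $\ln x\le x-1$. Otherwise it is zero. Now $\Pi/b$ is $1/a$ times the probability that the queried point wins. Hence

$$\mathbf E[D_v]\le\sum_{i=1}^k\frac{\theta_i}{k-i+1},$$

where $\theta_i$ is the probability that an $i$th survivor of $v$ is queried and is a winner.

The $\theta_i$ are nonincreasing. To see this, let $X_i$ count the winners among the last $k-i+1$ survivors of $v$ if an $i$th survivor is queried, and let $X_i=0$ otherwise. Just before that query, these survivors are equally likely to win. So $\mathbf E[X_i]=(k-i+1)\theta_i$, and

$$(k-i)\theta_{i+1}=\mathbf E[X_{i+1}]\le\mathbf E[X_i]-\theta_i=(k-i)\theta_i.$$

Chebyshev's sum inequality now gives $\mathbf E[D_v]\le\frac{1+\ln k}k\sum_i\theta_i$. Each queried winner is counted at $H$ nodes, so $\sum_v\mathbf E[D_v]\le\mathbf E[N]/2$. Substituting in (5) completes the proof. □

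**Theorem 3.4.** *Let $t$ be sufficiently large.*

*(a) If $q\le t/\log^5t$, then $U(t,q)=\Omega\big(\sqrt{t/(q+1)}\big)$.*

*(b) If $q\le c_0t/(\log^2t\,\log\log t)$, then every algorithm with at most $q$ queries misses the best alternative with probability at least $1/2$ on some input. In particular, $U(t,q)\ge3/2$.*

*Proof.* Count the output as one more query, and put $s=q+1$.

(a) Take $H=\lceil\log_2(8s)\rceil$ and $g=\lfloor k^{-1}\sqrt{t/(48s)}\rfloor$. Since $Hk=O(\log^2t\,\log\log t)$, the assumption on $q$ ensures that $g\ge H$. The distance (4) is then at most $48g^2k^2s\le t$. By Lemma 3.3, the output is a winner with probability at most $1/2$. Its expected rank is therefore at least $gk/2=\Omega(\sqrt{t/s})$.

(b) Take $g=1$ and the largest $H$ for which (4) is at most $t$. Then $H=\Theta(\log t)$ and $n=\Theta\big(t/(\log^2t\,\log\log t)\big)$, so $s\le n/64$ for a suitable $c_0$.

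The winners are ranked in uniformly random order. Thus the best alternative is among the first $\lfloor k/4\rfloor$ winners queried with probability at most $1/4$. By Lemma 3.3 and Markov's inequality, more than $k/4$ winners are queried with probability at most $16s/n\le1/4$. So the algorithm succeeds with probability at most $1/2$. □

## 4 Conclusion and further directions

Without queries, the optimal guarantee on each profile can be approached efficiently to any inverse-polynomial accuracy, and its worst-case value is $\sqrt t+O(1)$. Algorithm 2 has a large polynomial running time. A faster method, or one that computes the optimal lottery exactly, would be useful.

With queries, two gaps remain. Our bounds for finding the best alternative differ by a power of $\log\log t$. We have also not determined the order of $U(t,q)$ for $q$ between $t/\log^5t$ and roughly $t/\log^2t$, the range in which the square-root rate stops being optimal.

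## References

[ACFS02] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[AHK12] Sanjeev Arora, Elad Hazan, and Satyen Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[BKP17] Gerdus Benade, Anson Kahng, and Ariel D. Procaccia. Making right decisions based on wrong opinions. In *ACM Conference on Economics and Computation*, 2017.

[DK17] Yann Disser and Stefan Kratsch. Robust and adaptive search. In *STACS*, pages 26:1–26:14, 2017.

[DKNS01] Cynthia Dwork, Ravi Kumar, Moni Naor, and D. Sivakumar. Rank aggregation methods for the web. In *WWW*, 2001.

[FS99] Yoav Freund and Robert Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

[JMW17] Kumail Jaffer, Sidhanth Mohanty, and Phillip Wang. Expert voting and error correction. Manuscript, 2017.

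[Lov79] László Lovász. On determinants, matchings, and random algorithms. In *Fundamentals of Computation Theory*, 1979.

[MVV87] Ketan Mulmuley, Umesh Vazirani, and Vijay Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[PSZ15] Ariel D. Procaccia, Nisarg Shah, and Yair Zick. Voting rules as error-correcting codes. In *AAAI*, 2015. Journal version: *Artificial Intelligence*, 231:1–16, 2016.
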